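# Optimal Strongly Convex Stochastic Composite Optimization by Fractional Restarts: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghadimi and Lan showed that the lower complexity bound for strongly convex stochastic composite optimization is attained by restarting the accelerated stochastic approximation (AC-SA) method. They obtained a high-probability version by also shrinking the feasible set. We give a short, self-contained proof of both complexity bounds in their original generality. If a small fraction of a restart is performed at every iteration, then a single potential function contracts at every iteration, up to noise. The bound in expectation follows by a one-line induction. The same induction, applied to the exponential of the potential, gives a sharper high-probability bound without domain shrinking.

**Keywords:** stochastic approximation, strong convexity, acceleration, restart, complexity, large deviation

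## 1 Introduction

The subject of this paper is the stochastic composite optimization (SCO) problem

$$\Psi^*:=\min_{x\in X}\{\Psi(x):=f(x)+h(x)\}.\tag{1.1}$$

Here $X$ is a closed convex subset of a finite-dimensional space $\mathcal E$ with an arbitrary norm $\|\cdot\|$, and $h$ is a known, simple convex function. The convex function $f$ has subgradients $g(x)\in\partial f(x)$ which satisfy, for some $L,M\ge0$ and $\mu>0$,

$$\frac\mu2\|y-x\|^2\le f(y)-f(x)-\langle g(x),y-x\rangle\le\frac L2\|y-x\|^2+M\|y-x\|,\quad\forall x,y\in X.\tag{1.2}$$

The $t$-th query to a stochastic oracle, at a point $x$, returns a vector $G(x,\xi_t)$ with mean $g(x)$, where $\xi_1,\xi_2,\dots$ are i.i.d. We use two conditions on the noise. For $\sigma=0$, both mean that the oracle is exact.

**A1:** $\mathbb E\,\|G(x,\xi_t)-g(x)\|_*^2\le\sigma^2$ for all $x\in X$.

**A2:** $\mathbb E\exp\{\|G(x,\xi_t)-g(x)\|_*^2/\sigma^2\}\le\exp\{1\}$ for all $x\in X$.

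A random point $\bar x\in X$ is an *$\epsilon$-solution* if $\mathbb E[\Psi(\bar x)-\Psi^*]\le\epsilon$. It is an *$(\epsilon,\Lambda)$-solution* if $\mathrm{Prob}\{\Psi(\bar x)-\Psi^*>\epsilon\}\le\Lambda$.

Suppose that we are given $p_0\in X$, a bound $\mathcal V_0\ge\Psi(p_0)-\Psi^*$, and a prox-function with modulus $\nu$ as in (2.1) below. The main theorem of Ghadimi and Lan [6, Proposition 7] shows that, under A1 and for $\epsilon\in(0,\mathcal V_0)$, an algorithm which does not depend on $\epsilon$ finds an $\epsilon$-solution in

$$\mathcal O\left(\sqrt{\frac L{\nu\mu}}\max\Big\{1,\ln\frac{\mathcal V_0}\epsilon\Big\}+\frac{M^2+\sigma^2}{\nu\mu\epsilon}\right)\tag{1.3}$$

iterations. Each iteration uses one oracle call and one prox-mapping. For fixed $\nu$, this is the order of the classical lower bounds [14, 15]. Under A2, a second algorithm [6, Proposition 9] finds an $(\epsilon,\Lambda)$-solution at an additional cost of

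$$\mathcal O\left(\frac{\sigma^2}{\nu\mu\epsilon}\Big[\ln\frac{\lceil\log_2(2\mathcal V_0/\epsilon)\rceil}{\Lambda}\Big]^2\right).\tag{1.4}$$

The proof of (1.3) in [6] starts from the sublinear rate of AC-SA [5, 10]. It tunes the length and stepsize of each stage so that the error is halved, and then sums over the stages. The proof of (1.4) adds shrinking ball constraints, a martingale deviation inequality and a union bound.

Several other routes to the optimal rate are known. Chen, Lin and Peña [2] use multi-stage dual averaging. For Euclidean problems with $M=0$, Kulunchakov and Mairal [8] use estimate sequences and one restart, from constant to decreasing stepsizes. For smooth unconstrained problems, Aybat et al. [1] analyze a multi-stage method through a matrix inequality, and Laborde and Oberman [9] give a Lyapunov analysis in two phases. The shortest route we know combines a one-step Lyapunov inequality with a two-phase lemma on scalar recursions, such as that of Stich [16]. The recent sliding method of Wu, Xu and Zhang [17] avoids restarts, but it has an inner loop, and the $1/\epsilon$ term of its oracle bound contains the condition number and the initial gap. High-probability bounds for accelerated methods without stages appear in [12, 19], with an initial error that decays polynomially.

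Our contribution has two parts. First, we prove (1.3) with no stages, phases or telescoping sums. At each iteration we move a small part of the prox-center to the current output point, and we choose the stepsize from the current error bound. One inequality and one induction then give the result. Second, the same inequality and stepsize policy give the high-probability theorem, with (1.4) improved to

$$\mathcal O\left(\frac{\sigma^2}{\nu\mu\epsilon}\ln\frac1\Lambda\right).\tag{1.5}$$

This needs no ball constraints, martingale deviation inequality or union bound. No convergence result from the literature is used in either proof.

The ingredients have precedents, and the simplification comes from combining them. Lemma 1 is the standard AC-SA calculation [5, 10]. Prox-terms with two centers occur in [5, 15], where the second center is the search point. Fercoq and Qu [4] restart periodically at a convex combination of iterates. Stepsizes generated recursively from an error bound appear in [18], and error-dependent stepsizes replace restarts in [3]. We take the induction on moment generating functions from Harvey et al. [7, Theorem 4.1]; see also [12, 13].

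Section 2 describes the generic algorithm and its one-step inequality. Section 3 proves the two complexity theorems. Section 4, which is not needed for them, shows that the one-step inequality also gives the exact statement of [6, Proposition 7] for the original multi-stage algorithm.

**Notation**

- $x^*$ is the solution of (1.1), $\Delta(x):=\Psi(x)-\Psi^*$, and $\|\cdot\|_*$ is the dual norm.
- $\mathbb E_{t-1}$ is the expectation conditional on all samples drawn before iteration $t$.
- We exclude the trivial case in which $X$ is a single point.

## 2 AC-SA algorithms with fractional restarts

In this section we add a restart parameter to AC-SA and estimate the progress made in one iteration.

### 2.1 The generic algorithm

Let $\omega$ be a continuously differentiable convex function, with prox-function $V(x,u):=\omega(u)-\omega(x)-\langle\nabla\omega(x),u-x\rangle$. As in [6], we assume that for some $\nu\in(0,1]$,

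$$\frac\nu2\|u-x\|^2\le V(x,u)\le\frac12\|u-x\|^2,\quad\forall x,u\in X.\tag{2.1}$$

We need two standard facts. First, $\Psi$ is $\mu$-strongly convex by (1.2), so

$$\mu V(u,x^*)\le\frac\mu2\|u-x^*\|^2\le\Delta(u),\quad\forall u\in X.\tag{2.2}$$

Second, if $\psi$ is convex, $\gamma>0$, and $z$ minimizes $\phi=\psi+\gamma\omega$ over $X$, then

$$\phi(z)+\gamma V(z,u)\le\phi(u),\quad\forall u\in X.\tag{2.3}$$

This is a rearrangement of the optimality condition $\psi(u)-\psi(z)+\gamma\langle\nabla\omega(z),u-z\rangle\ge0$.

**AC-SA with fractional restarts**

**Input:** $y_0,z_0\in X$ and deterministic parameters $\alpha_t\in(0,1]$, $\beta_t\in[0,1]$, $\gamma_t>0$.

For $t=1,2,\dots$:

1) Form the prox-center and the prox-term
$$w_t=\beta_ty_{t-1}+(1-\beta_t)z_{t-1},\qquad D_t(u)=\beta_tV(y_{t-1},u)+(1-\beta_t)V(z_{t-1},u).$$

2) Query the oracle at $x_t=(1-\alpha_t)y_{t-1}+\alpha_tw_t$ to obtain $G_t=G(x_t,\xi_t)$.

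3) Set
$$z_t=\arg\min_{u\in X}\big\{\alpha_t[\langle G_t,u\rangle+h(u)]+\gamma_tD_t(u)\big\},\qquad y_t=(1-\alpha_t)y_{t-1}+\alpha_tz_t.$$

The output after $t$ iterations is $y_t$. The choice $\beta_t=0$ gives the iteration used within the stages of [6], where $x_t,y_t,z_t$ are called $x_t^{md},x_t^{ag},x_t$. The choice $\beta_t=1$ discards $z_{t-1}$ and restarts from $y_{t-1}$. For every $\beta_t$, the function $D_t$ differs from $V(z_{t-1},\cdot)$ by an affine function, so Step 3 requires the same prox-mapping as [6].

### 2.2 The one-step inequality

Write $\delta_t:=G_t-g(x_t)$. By (2.1) and the convexity of $\|\cdot\|^2$,

$$D_t(u)\ge\frac\nu2\|u-w_t\|^2,\quad\forall u\in X.\tag{2.4}$$

**Lemma 1** *If $2L\alpha_t^2\le\nu\gamma_t$, then*

$$\Delta(y_t)+\gamma_tV(z_t,x^*)\le(1-\alpha_t)\Delta(y_{t-1})+\gamma_tD_t(x^*)+\alpha_t\langle\delta_t,x^*-w_t\rangle+\frac{2\alpha_t^2(M^2+\|\delta_t\|_*^2)}{\nu\gamma_t}.\tag{2.5}$$

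*Proof.* Write $\alpha=\alpha_t$, $\gamma=\gamma_t$ and $r=\|z_t-w_t\|$. The function $\ell(u):=f(x_t)+\langle g(x_t),u-x_t\rangle+h(u)$ is convex, and $\ell\le\Psi$. Since $y_t-x_t=\alpha(z_t-w_t)$, relation (1.2) gives

$$\Psi(y_t)\le\ell(y_t)+\frac L2\alpha^2r^2+M\alpha r\le(1-\alpha)\Psi(y_{t-1})+\alpha\ell(z_t)+\frac{\nu\gamma}4r^2+M\alpha r.$$

The point $z_t$ minimizes $\alpha\ell(u)+\alpha\langle\delta_t,u-w_t\rangle+\gamma D_t(u)$ over $X$. Hence (2.3) with $u=x^*$, together with (2.4), gives

$$\alpha\ell(z_t)-\alpha\|\delta_t\|_*r+\frac{\nu\gamma}2r^2+\gamma V(z_t,x^*)\le\alpha\Psi^*+\alpha\langle\delta_t,x^*-w_t\rangle+\gamma D_t(x^*).$$

Add the two inequalities and subtract $\Psi^*$. The terms in $r$, collected on the right, satisfy

$$\alpha(M+\|\delta_t\|_*)r-\frac{\nu\gamma}4r^2\le\frac{\alpha^2(M+\|\delta_t\|_*)^2}{\nu\gamma}\le\frac{2\alpha^2(M^2+\|\delta_t\|_*^2)}{\nu\gamma}.\qquad∎$$

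## 3 An optimal single-loop algorithm for strongly convex SCO

We now fix one stepsize policy and analyze it, first under A1 and then under A2.

### 3.1 Convergence in expectation

Let $y_0=z_0=p_0$. Choose $\lambda\ge1$, $\epsilon_0>0$, $S$ and $K$ with

$$\epsilon_0\ge2\Delta(p_0),\qquad S\ge\frac{M^2+\lambda\sigma^2}{\nu\mu},\qquad K=\max\Big\{1,\sqrt{\frac{2L}{\nu\mu}}\Big\}.\tag{3.1}$$

The parameter $\lambda$ sets the confidence level in Subsection 3.2; here one may take $\lambda=1$. For $t\ge1$, set

$$\alpha_t=\Big(K+\frac{32S}{\epsilon_{t-1}}\Big)^{-1},\qquad\beta_t=\frac{\alpha_t}2,\qquad\gamma_t=\mu,\qquad\epsilon_t=\Big(1-\frac{\alpha_t}4\Big)\epsilon_{t-1}.\tag{3.2}$$

Our potential function is

$$\Phi_t:=\Delta(y_t)+\mu V(z_t,x^*).$$

By (2.2), $\Phi_0\le\epsilon_0$. The purpose of the fractional restart is the following consequence of (2.2):

$$\mu D_t(x^*)\le\frac{\alpha_t}2\Delta(y_{t-1})+\Big(1-\frac{\alpha_t}2\Big)\mu V(z_{t-1},x^*).\tag{3.3}$$

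Thus half of the decrease $\alpha_t\Delta(y_{t-1})$ in (2.5) pays for a contraction of the distance term. Lemma 1 applies because $\alpha_t\le1/K$, and with (3.3) it becomes

$$\Phi_t\le\Big(1-\frac{\alpha_t}2\Big)\Phi_{t-1}+\alpha_t\langle\delta_t,x^*-w_t\rangle+\frac{2\alpha_t^2(M^2+\|\delta_t\|_*^2)}{\nu\mu}.\tag{3.4}$$

From (2.4) and (3.3) we also have

$$\|x^*-w_t\|^2\le\frac{2\Phi_{t-1}}{\nu\mu}.\tag{3.5}$$

**Theorem 2** *Under Assumption A1 and policy (3.2), $y_t$ is an $\epsilon$-solution of (1.1) whenever*

$$t\ge T(\epsilon):=4K\ln\frac{\epsilon_0}\epsilon+\frac{128S}\epsilon.\tag{3.6}$$

*Proof.* We show by induction that $\mathbb E\Phi_t\le\epsilon_t$. This holds for $t=0$, so suppose that it holds for $t-1$. The inner product in (3.4) is integrable by (3.5). It has mean zero, because $w_t$ is determined before $\xi_t$ is drawn. Since $32S\alpha_t\le\epsilon_{t-1}$,

$$\mathbb E\Phi_t\le\Big(1-\frac{\alpha_t}2\Big)\epsilon_{t-1}+2S\alpha_t^2\le\Big(1-\frac{\alpha_t}2+\frac{\alpha_t}{16}\Big)\epsilon_{t-1}\le\epsilon_t.$$

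Next, each iteration increases $T(\epsilon_t)$ by at least one:

$$T(\epsilon_t)-T(\epsilon_{t-1})=-4K\ln\Big(1-\frac{\alpha_t}4\Big)+\frac{32S\alpha_t}{\epsilon_t}\ge\alpha_t\Big(K+\frac{32S}{\epsilon_{t-1}}\Big)=1.$$

As $T(\epsilon_0)\ge0$, we get $T(\epsilon_t)\ge t$. The function $T$ is strictly decreasing, so

$$t\ge T(\epsilon)\quad\Longrightarrow\quad\epsilon_t\le\epsilon.\tag{3.7}$$

The result follows from $\Delta(y_t)\le\Phi_t$. ∎

With $\epsilon_0=2\mathcal V_0$ and $S=(M^2+\sigma^2)/(\nu\mu)$, the algorithm takes the same input as the multi-stage method of [6] and does not depend on $\epsilon$. It finds an $\epsilon$-solution in

$$\left\lceil4\max\Big\{1,\sqrt{\frac{2L}{\nu\mu}}\Big\}\ln\frac{2\mathcal V_0}\epsilon+\frac{128(M^2+\sigma^2)}{\nu\mu\epsilon}\right\rceil$$

iterations. Up to an absolute constant, this is the explicit count proved in [6], recalled in (4.2) below. It has the form (1.3) when $2L\ge\nu\mu$. For smaller $L$, both counts contain a term of order $\ln(\mathcal V_0/\epsilon)$, which we remove in Subsection 3.3.

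### 3.2 Large deviations without domain shrinking

Domain shrinking is used in [6] to control the vector that multiplies $\delta_t$. Here (3.5) already bounds that vector by the potential. We therefore need only a standard estimate for a single random vector (cf. [11, 12]), whose proof we include.

**Lemma 3** *Suppose that $\mathbb E\delta=0$ and $\mathbb E\exp\{\|\delta\|_*^2/\sigma^2\}\le\exp\{1\}$. If $v\in\mathcal E$, $c\ge0$ and $2c\sigma^2\le1$, then*

$$\mathbb E\exp\{\langle\delta,v\rangle+c\|\delta\|_*^2\}\le\exp\{2\sigma^2\|v\|^2+c\sigma^2\}.$$

*Proof.* By Jensen's inequality, $\mathbb E\exp\{a\|\delta\|_*^2\}\le\exp\{a\sigma^2\}$ whenever $a\ge0$ and $a\sigma^2\le1$. This implies $\mathbb E\exp\{\langle\delta,u\rangle\}\le\exp\{\sigma^2\|u\|^2\}$ for every $u$. Indeed, if $\sigma\|u\|\le1$, use $e^s\le s+e^{s^2}$ with $s=\langle\delta,u\rangle$. Otherwise, use $\langle\delta,u\rangle\le\sigma^2\|u\|^2/2+\|\delta\|_*^2/(2\sigma^2)$. The lemma follows from the Cauchy–Schwarz inequality and these two bounds with $u=2v$ and $a=2c$. ∎

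**Theorem 4** *Under Assumption A2 and policy (3.2),*

$$\mathrm{Prob}\{\Psi(y_t)-\Psi^*>2\epsilon\}\le e^{-\lambda},\quad\forall\,t\ge T(\epsilon).$$

*Proof.* Let $U_t:=\lambda\Phi_t/\epsilon_t$. We show by induction that $\mathbb Ee^{U_t}\le e^\lambda$. This holds for $t=0$. For $t\ge1$, write

$$\alpha=\alpha_t,\qquad\theta=\frac\lambda{\epsilon_t},\qquad c=\frac{2\theta\alpha^2}{\nu\mu},\qquad v=\theta\alpha(x^*-w_t).$$

Since $24S\alpha\le\frac34\epsilon_{t-1}\le\epsilon_t$, we have $c(M^2+\lambda\sigma^2)\le2\theta\alpha^2S\le\lambda\alpha/12$. Using this and (3.5),

$$c\sigma^2\le\frac\alpha{12},\qquad c(M^2+\sigma^2)\le\frac{\lambda\alpha}{12},\qquad2\sigma^2\|v\|^2\le2c\sigma^2\theta\Phi_{t-1}\le\frac\alpha6\theta\Phi_{t-1}.$$

Multiply (3.4) by $\theta$ and apply Lemma 3 conditionally on the past. This yields

$$\ln\mathbb E_{t-1}e^{U_t}\le\Big(1-\frac\alpha3\Big)\theta\Phi_{t-1}+\frac\alpha{12}\lambda\le\Big(1-\frac\alpha{12}\Big)U_{t-1}+\frac\alpha{12}\lambda,$$

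where the last step uses $U_{t-1}=(1-\frac\alpha4)\theta\Phi_{t-1}$ and $1-\frac\alpha3\le(1-\frac\alpha{12})(1-\frac\alpha4)$. By the convexity of the exponential,

$$\mathbb Ee^{U_t}\le\Big(1-\frac\alpha{12}\Big)\mathbb Ee^{U_{t-1}}+\frac\alpha{12}e^\lambda\le e^\lambda.$$

Markov's inequality now gives $\mathrm{Prob}\{\Phi_t>2\epsilon_t\}=\mathrm{Prob}\{U_t>2\lambda\}\le e^{-\lambda}$, and (3.7) completes the proof. ∎

Take $\lambda=\max\{1,\ln(1/\Lambda)\}$, $\epsilon_0=2\mathcal V_0$, and the smallest $S$ allowed by (3.1). Theorem 4, applied with $\epsilon/2$, gives an $(\epsilon,\Lambda)$-solution in

$$\left\lceil4K\ln\frac{4\mathcal V_0}\epsilon+\frac{256\,\big(M^2+\sigma^2\max\{1,\ln(1/\Lambda)\}\big)}{\nu\mu\epsilon}\right\rceil$$

iterations. This is the complexity of [6, Proposition 9], with (1.5) in place of (1.4).

### 3.3 Remarks on the two theorems

First, the logarithmic term can be removed when $2L<\nu\mu$. In this case $K=1$ and $L<\mu/2$, so (1.2) implies that $X$ has diameter at most $4M/\mu$. Perform one preliminary iteration from $p_0$ with $\alpha=\beta=1$ and $\gamma=\mu$, and use its output as $(y_0,z_0)$. If $\delta$ is the noise in that iteration, Lemma 1 gives

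$$\Phi_0\le\frac{8M^2+4M\|\delta\|_*}\mu+\frac{2(M^2+\|\delta\|_*^2)}{\nu\mu}\le\frac{12(M^2+\|\delta\|_*^2)}{\nu\mu}.$$

Set $\epsilon_0=12S$. Under A1, we have $\mathbb E\Phi_0\le\epsilon_0$. Under A2, Jensen's inequality gives

$$\mathbb Ee^{U_0}\le\mathbb E\exp\Big\{\frac{\lambda(M^2+\|\delta\|_*^2)}{M^2+\lambda\sigma^2}\Big\}\le e^\lambda.$$

The two inductions use nothing else about the starting point. Hence both theorems hold with $T(\epsilon)=4\ln(12S/\epsilon)+128S/\epsilon\le176S/\epsilon$. Up to an additive constant, (1.3) and (1.5) therefore hold for every $L\ge0$.

Second, if the number of iterations $N$ is fixed in advance, then $M$, $\sigma$, $\mathcal V_0$ and $\Lambda$ need not be known. The stepsizes (3.2) depend on $S$ and $\epsilon_0$ only through $\rho=S/\epsilon_0$. Run the algorithm with $\rho=\frac N{256}e^{-N/(8K)}$. For any $\lambda\ge1$, condition (3.1) holds with $S=\rho\epsilon_0$ for every positive $\epsilon_0\ge\max\{2\Delta(p_0),(M^2+\lambda\sigma^2)/(\nu\mu\rho)\}$. Since $T(\epsilon_0e^{-N/(8K)})=N$, the conclusions of Theorems 2 and 4 hold for $y_N$ with

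$$\epsilon=\max\Big\{2\Delta(p_0)e^{-N/(8K)},\ \frac{256(M^2+\lambda\sigma^2)}{\nu\mu N}\Big\}.$$

For smooth unconstrained Euclidean problems, a bound of this kind in expectation is due to Aybat et al. [1, Corollary 3.8].

## 4 The multi-stage AC-SA algorithm revisited

We close by deriving from Lemma 1 the guarantee for the particular algorithm of [6]. The stage-by-stage argument below is that of Ghadimi and Lan, with shorter arithmetic.

Let $Q=M^2+\sigma^2$ and $\mathcal V_k=2^{-k}\mathcal V_0$. Stage $k\ge1$ of their algorithm uses

$$N=\left\lceil\max\Big\{4\sqrt{\frac{2L}{\nu\mu}},\frac{512\,Q}{3\nu\mu\mathcal V_{k-1}}\Big\}\right\rceil,\qquad\bar\gamma=\max\Big\{2L,\sqrt{\frac{\nu\mu QP}{\mathcal V_{k-1}}}\Big\},\tag{4.1}$$

where $P=\sum_{t=1}^Nt(t+1)=N(N+1)(N+2)/3$. The stage runs $N$ iterations of the generic algorithm from $y_0=z_0=p_{k-1}$, with fresh samples and with

$$\alpha_t=\frac2{t+1},\qquad\beta_t=0,\qquad\gamma_t=\frac{4\bar\gamma}{\nu t(t+1)}.$$

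It returns $p_k=y_N$.

**Proposition 5** ([6, Proposition 7]) *Under Assumption A1, $\mathbb E\Delta(p_k)\le\mathcal V_k$ for all $k\ge0$. For $\epsilon\in(0,\mathcal V_0)$, an $\epsilon$-solution is found after $J=\lceil\log_2(\mathcal V_0/\epsilon)\rceil$ stages, and the total number of iterations is at most*

$$\Big(4\sqrt{\frac{2L}{\nu\mu}}+1\Big)J+\frac{384\,Q}{\nu\mu\epsilon}.\tag{4.2}$$

*Proof.* The first claim holds for $k=0$, so suppose that $\mathbb E\Delta(p_{k-1})\le\mathcal V_{k-1}$. Lemma 1 applies because $\bar\gamma\ge2L$, and the last term of (2.5) has mean at most $2Q/\bar\gamma$. Multiply (2.5) by $t(t+1)$, take expectations and sum over $t\le N$. The sum telescopes, and (2.2) and (4.1) give

$$N(N+1)\,\mathbb E\Delta(p_k)\le\frac{4\bar\gamma\mathcal V_{k-1}}{\nu\mu}+\frac{2QP}{\bar\gamma}\le\frac{6\bar\gamma\mathcal V_{k-1}}{\nu\mu}.$$

By the choice of $N$,

$$2L\le\frac{\nu\mu N^2}{16},\qquad\frac{\nu\mu QP}{\mathcal V_{k-1}}\le\frac{(\nu\mu N)^2(N+1)(N+2)}{512}\le\Big(\frac{\nu\mu N(N+1)}{16}\Big)^2.$$

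Hence $\bar\gamma\le\nu\mu N(N+1)/16$, and so $\mathbb E\Delta(p_k)\le\frac38\mathcal V_{k-1}\le\mathcal V_k$. Finally, $\mathcal V_J\le\epsilon$, and (4.2) follows from (4.1) and $\sum_{k=1}^J1/\mathcal V_{k-1}\le2^J/\mathcal V_0\le2/\epsilon$. ∎
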